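# A SHORT PROOF OF THE PLUG-IN ERROR BOUND FOR DISCRIMINATIVE EXEMPLAR CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Discriminative Exemplar Clustering scores a partition by summing normalized kernel similarities across clusters. Yang, Liang and Huang justify this score by a theorem: for bandwidth $h=\Theta(n^{-(1-\varepsilon)/(d+2\gamma)})$, it bounds the error of the plug-in classifier up to $\mathcal O(h^\gamma)$ with high probability. The existing argument depends on uniform convergence of two kinds of kernel estimators. We give a self-contained proof from one Chernoff bound. It requires a bounded density, a domain of finite volume and an averaged Hölder-$\gamma$ condition, all of which follow from the original assumptions as printed. One-dimensional examples show that the remainder has the right order for $\gamma\le1$, and that the theorem fails if smoothness is required only within an arbitrary domain.

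***Index Terms***— Plug-in Classifier, Pairwise Similarity, U-Statistics

## 1. INTRODUCTION

A partition of a data set can be judged by treating its parts as classes and asking how well a classifier trained on them generalizes. [1] takes this approach with the kernel plug-in classifier. Its Theorem 1, stated there without proof, bounds the classifier's error by a sum $T$ of similarities between differently labeled points.

The closest earlier proof is in [2], which treats an almost sure version, printed with an extra factor of 2. The bound is developed further in [3]. The argument of [2] starts from the uniform convergence theorem of Giné and Guillou [4]. It then introduces a generalized kernel density estimator and obtains its uniform convergence through VC classes. Finally, it convolves Gaussians at a second bandwidth to recover $T$. Related work bounds the Bayes error by counting edges between classes in a spanning tree [5].

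We replace these steps with two observations. First, the density estimate occurs in $T$ only in denominators and only at sample points. Hence $n$ one-sided estimates suffice to bound $T$ below by a U-statistic. Second, the mean of this statistic weighs the errors made by guessing one point's label from another's, and no such guess beats the Bayes rule. The resulting proof needs no uniform convergence theorem, generalized estimator, second bandwidth or lower bound on the density. It also improves the failure probability from a power of $h$ to $6Qn\exp(-an^\varepsilon)$.

The tools are classical. Lemma 1, which we prove in full, is a form of Hoeffding's inequality for U-statistics [6], and [7] applies that inequality to graph cuts. The comparison of a plug-in rule with the Bayes rule is standard [8]. The second observation is the easy half of the nearest neighbor bound of Cover and Hart [9].

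## 2. THE MODEL

The sample $S=\{(\mathbf x_l,y_l)\}_{l=1}^n$ consists of independent draws from the law $P_{XY}$ of $(X,Y)\in\mathcal X\times\{1,\dots,Q\}$, where $\mathcal X\subset\mathbb R^d$. Class $i$ has prior $\pi^{(i)}$ and density $f^{(i)}$, which vanishes outside $\mathcal X$. Write $p_i=\pi^{(i)}f^{(i)}$, $f=\sum_ip_i$ and $\eta^{(i)}=p_i/f$, with $\eta^{(i)}=1/Q$ where $f=0$.

### 2.1. The Plug-In Classifier and the Pairwise Similarity

Let $K_h(x)=(2\pi h^2)^{-d/2}e^{-\|x\|^2/(2h^2)}$ and

$$\hat p_i(x)=\frac1n\sum_lK_h(x-\mathbf x_l)\mathbb 1_{\{y_l=i\}},\qquad \hat f=\sum_i\hat p_i .$$

The plug-in classifier $\mathrm{PI}_S(x)$ returns the least $i$ maximizing $\hat p_i(x)/\hat f(x)$. Its error is $R(\mathrm{PI}_S)=\Pr[\mathrm{PI}_S(X)\ne Y\mid S]$. The score of [1] is

$$T=\frac1{n^2}\sum_{l,m}\mathbb 1_{\{y_l\ne y_m\}}G_{lm},\qquad G_{lm}=\frac{K_h(\mathbf x_l-\mathbf x_m)}{\sqrt{\hat f(\mathbf x_l)\hat f(\mathbf x_m)}}. \tag{1}$$

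### 2.2. The Generalization Bound

#### 2.2.1. Assumptions

We measure smoothness by

$$b_h(x)=\sum_i\int_{\mathbb R^d}K_h(x-x')\,|p_i(x')-p_i(x)|\,dx'$$

and assume:

**(A′)** $f\le f_{\max}$, and $\mathcal X$ has volume at most $V$.

**(B′)** $\int_{\mathcal X}b_h\le Bh^\gamma$ for all $h>0$.

These are weaker than assumptions (A) and (B) of [1]. There, $0<f_{\min}\le f\le f_{\max}$ on $\mathcal X$, and each $f^{(i)}$ is Hölder-$\gamma$ on $\mathbb R^d$ with constant $c_i$. One may therefore take $V=1/f_{\min}$ and $B=V\,\mathbb E\|\xi\|^\gamma\max_ic_i$, where $\xi$ is a standard Gaussian vector.

The weakening also repairs a defect. A density that is continuous on $\mathbb R^d$ cannot drop from $f_{\min}$ to $0$, so the printed assumptions conflict if read literally. One may discard the lower bounds and keep $\mathcal X$ of finite volume, in which case (A′) and (B′) still hold. Alternatively, one may require Hölder continuity only within $\mathcal X$. Splitting the integral that defines $b_h$ according to whether $x'\in\mathcal X$ then gives

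$$\int_{\mathcal X}b_h=\mathcal O(h^\gamma)+\lambda_h,\qquad \lambda_h=\Pr[X+h\xi\notin\mathcal X]=\int_{\mathcal X}(f-K_h*f). \tag{2}$$

So (B′) holds whenever $\sup_{\mathcal X}|K_h*f-f|=\mathcal O(h^\gamma)$, which is the bias estimate underlying [2]. It also holds for $\gamma\le1$ on any finite union of bounded convex sets, where $\lambda_h=\mathcal O(h)$. Section 3 shows that, under this second reading, the theorem is false without some condition on the boundary.

#### 2.2.2. Statement of the Bound

**Theorem 1.** *(Error Bound for the Plug-In Classifier) Let $\gamma>0$, $\varepsilon\in(0,1)$ and $h=h_n=\Theta(n^{-(1-\varepsilon)/(d+2\gamma)})$. There are $a,n_0>0$, depending only on $d,\gamma,\varepsilon,f_{\max},V$ and the bandwidth sequence, with the following property. For every $n\ge n_0$ and every $P_{XY}$ satisfying (A′) and (B′), with probability at least $1-6Qn\exp(-an^\varepsilon)$,*

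$$R(\mathrm{PI}_S)\le T+(4B+8V+3)h^\gamma=T+\mathcal O\Big(n^{-\frac{(1-\varepsilon)\gamma}{d+2\gamma}}\Big). \tag{3}$$

*The bound is tight: if $\eta^{(i)}\equiv1/Q$ for all $i$, then also $R(\mathrm{PI}_S)\ge T$ for every sample.*

The supremum in [1] ranges over the admissible distributions that generate the sample. It thus asserts the bound for each of them with common constants, as Theorem 1 does. Tightness is meant in the sense of [2]. The next statement recovers the form of the probability in [1], and covers its model with prescribed class sizes.

**Corollary 1.** *(Original Form) Under the assumptions of Theorem 1, for every $E>0$ there is a constant $L$, common to all admissible $P_{XY}$, such that (3) holds with probability greater than $1-QLh_n^E$ for every $n$. The same is true if the labels are fixed, class $i$ has $n\pi^{(i)}$ members, and the $\mathbf x_l$ are drawn independently from $f^{(y_l)}$.*

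### 2.3. Proof of the Bound

**Lemma 1.** *(Chernoff Bound for Pairs) Let $Z_1,\dots,Z_N$ be i.i.d., $N\ge2$, and $v,\delta>0$. Suppose $\phi=\phi(Z_1,Z_2)$ satisfies $0\le\phi\le v/\delta$ and $\mathbb E\phi^2\le v$. Then the average $U$ of $\phi(Z_l,Z_m)$ over ordered pairs $l\ne m$ satisfies*

$$\Pr[|U-\mathbb E\phi|>\delta]\le2\exp\big(-\lfloor N/2\rfloor\delta^2/(4v)\big).$$

*This includes ordinary averages, for which $\phi$ ignores its second argument.*

*Proof.* Put $k=\lfloor N/2\rfloor$ and $s=\pm\delta/(2v)$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we have $\mathbb Ee^{s(\phi-\mathbb E\phi)}\le e^{s^2v}$. Now $kU$ is the average over permutations $\sigma$ of $\sum_{j\le k}\phi(Z_{\sigma(2j-1)},Z_{\sigma(2j)})$, and each of these sums has independent terms. By convexity, $\mathbb Ee^{sk(U-\mathbb E\phi)}\le e^{ks^2v}$. Markov's inequality for the two signs of $s$ gives the claim. ∎

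*Proof of Theorem 1.* Put

$$\delta=h^\gamma,\qquad\kappa=K_h(0),\qquad v=\kappa\max\{1,f_{\max},V\},\qquad\beta=2e^{-n\delta^2/(16v)}.$$

Then $n\delta^2/v=\Theta(n^\varepsilon)$. For large $n$ we therefore have $n\ge4$, $\max\{1,\kappa\}/n\le\delta\le1$, and $\beta\le2\exp(-an^\varepsilon)$ for some $a>0$.

For $N\in\{n-1,n\}$, the failure probability in Lemma 1 is at most $\beta$. For fixed $x$, the lemma applies to $K_h(x-X)$ and to $K_h(x-X)\mathbb 1_{\{Y=i\}}$, since both lie in $[0,\kappa]$ and have second moment at most $\kappa f_{\max}$.

Let $r=1-\max_i\eta^{(i)}$, so that $R^*=\int rf$ is the Bayes error. Define

$$\tau=(b_h+2\delta)\mathbb 1_{\mathcal X},\qquad\Delta=\int\tau\le(B+2V)\delta,$$

and note that $\sum_i|K_h*p_i-p_i|\le b_h$.

**Bounding the error:** Let $D$ be the set of $x$ at which $|\hat p_i-K_h*p_i|>\delta$ for some $i$. Lemma 1 and Fubini's theorem give $\mathbb E\int_Df\le Q\beta$. Hence $\int_Df\le\delta$ except with probability $Q\beta/\delta\le Qn\beta$. At a point $x\in\mathcal X\setminus D$, for $i=\mathrm{PI}_S(x)$ and any $j\ne i$,

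$$p_j-p_i\le(p_j-\hat p_j)+(\hat p_i-p_i)\le\tau .$$

On $D$ this difference is at most $f$. Therefore

$$R(\mathrm{PI}_S)-R^*=\int_{\mathcal X}\Big(\max_jp_j(x)-p_{\mathrm{PI}_S(x)}(x)\Big)dx\le\Delta+\delta. \tag{4}$$

**Replacing the denominators:** Let $u=f+\tau$, which does not depend on the sample. Apply Lemma 1 conditionally on each $\mathbf x_l$. Except with probability $n\beta$, every $l$ satisfies

$$\hat f(\mathbf x_l)\le\frac\kappa n+\frac1{n-1}\sum_{m\ne l}K_h(\mathbf x_l-\mathbf x_m)\le(K_h*f)(\mathbf x_l)+2\delta\le u(\mathbf x_l).$$

Then $T\ge(1-1/n)U$, where $U$ is the average over ordered pairs of

$$\phi\big((x,y),(x',y')\big)=\mathbb 1_{\{y\ne y'\}}\frac{K_h(x-x')}{\sqrt{u(x)u(x')}}.$$

Since $u\ge\delta$ on $\mathcal X$, we have $\phi\le\kappa/\delta$. Since $u\ge f$, we have $\mathbb E\phi^2\le V\int K_h^2\le\kappa V$. So Lemma 1 applies, and outside a further event of probability at most $\beta$,

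$$T\ge(1-1/n)(\mathbb E\phi-\delta). \tag{5}$$

**Bounding the mean:** Independent sample points located at $x$ and $x'$ have different labels with probability $1-\sum_i\eta^{(i)}(x)\eta^{(i)}(x')\ge r(x)$. Setting $g=f^2/u$ on $\mathcal X$ and $g=0$ elsewhere, we get

$$\mathbb E\phi\ge\int_{\mathcal X}\int_{\mathbb R^d}r(x)K_h(x-x')\sqrt{g(x)g(x')}\,dx'\,dx .$$

Because $f^2\ge(f-\tau)(f+\tau)$, we have $g\ge f-\tau$ everywhere. Hence

$$\sqrt{g(x)g(x')}\ge\min\{g(x),g(x')\}\ge f(x)-|f(x')-f(x)|-\tau(x)-\tau(x').$$

In the double integral, the first term contributes $R^*$. Each of the three subtracted terms contributes at most $\Delta$, since $0\le r\le1$, $\int K_h=1$ and $\int_{\mathcal X}b_h\le\Delta$. Thus

$$\mathbb E\phi\ge R^*-3\Delta. \tag{6}$$

Combining (4), (5) and (6) with $R^*\le1$ gives

$$R(\mathrm{PI}_S)\le T+4\Delta+2\delta+1/n\le T+(4B+8V+3)\delta,$$

with failure probability at most $(Qn+n+1)\beta\le6Qn\exp(-an^\varepsilon)$. This proves (3).

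**Tightness:** Let $W=n^{-2}\sum_{l,m}G_{lm}$. Expanding the square and using the definition of $\hat f$ shows that

$$1-W=\frac1{2n^2}\sum_{l,m}K_h(\mathbf x_l-\mathbf x_m)\Big(\hat f(\mathbf x_l)^{-1/2}-\hat f(\mathbf x_m)^{-1/2}\Big)^2\ge0. \tag{7}$$

The Gaussian kernel is positive semidefinite, so $\|z\|_G^2=n^{-2}z^\top Gz$ defines a seminorm. If $z_i\in\{0,1\}^n$ is the indicator of class $i$, then

$$W=\Big\|\sum_iz_i\Big\|_G^2\le Q\sum_i\|z_i\|_G^2=Q(W-T).$$

When $\eta^{(i)}\equiv1/Q$, every classifier has error $1-1/Q$. Consequently

$$R(\mathrm{PI}_S)-T\ge(1-1/Q)(1-W)\ge0, \tag{8}$$

which completes the proof. ∎

*Proof of Corollary 1.* The failure probability in Theorem 1 is $o(h_n^E)$ for every $E$. Enlarging $L$ until $QLh_n^E>1$ for all $n<n_0$ gives the first claim.

For the second, condition an i.i.d. sample on having class counts $n_i=n\pi^{(i)}$, discarding empty classes. This yields the fixed-label model up to a reordering, which affects neither side of (3). We use a standard bound from the method of types [10]. Any other count vector $(k_i)$ has relative probability $\prod_in_i!\,n_i^{k_i-n_i}/k_i!\le1$, and there are at most $(n+1)^Q$ count vectors. Conditioning therefore multiplies the failure probability by at most $(n+1)^Q$, and it remains $o(h_n^E)$. ∎

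## 3. RESULTS ON SYNTHETIC DISTRIBUTIONS

This section examines the remainder in (3) and the role of the boundary. The proof above does not depend on it.

**Distributions**

Take $d=1$, $Q=2$, and lengths $w_k\ge0$ with $\sum_kw_k=1$. Starting at $0$, lay out an interval of length $w_1$, a gap of length $w_1$, an interval of length $w_2$, a gap of length $w_2$, and so on. Let $X$ be uniform on the union $\mathcal X\subset[0,2]$ of the intervals, and let $Y$ be an independent fair coin. Both class densities equal $1$ on $\mathcal X$. A shift by $z$ moves a portion of length $\min\{w_k,|z|\}$ out of the $k$th interval, so

$$\int_{\mathcal X}b_h=\lambda_h\le\sum_k\min\{w_k,h\}. \tag{9}$$

**Proposition 1.** *(Cost of the Boundary) For such a distribution, let $h=h_n$ be as in Theorem 1 and $N_h=\#\{k:w_k\ge5h\}$. With probability tending to $1$, $R(\mathrm{PI}_S)-T\ge c_0hN_h$, where $c_0>0$ is an absolute constant.*

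*Proof.* For each of the $N_h\le1/h$ intervals counted, let $t$ be its right endpoint, and put $I=[t-h,t]$ and $J=[t-3h,t-2h]$. On $I$ we have $K_h*f\le1-\Pr[1<\xi<5]<0.85$. On $J$ we have $K_h*f\ge\Pr[|\xi|\le2]>0.95$.

Apply Lemma 1, with $v=1/h$ and $\delta=0.01$, to the functions $\mathbb 1_I/h$ and $\mathbb 1_J/h$, and conditionally on each $\mathbf x_l$ to $K_h(\mathbf x_l-\cdot)$. Since $nh$ grows as a power of $n$, a union bound shows that the following hold with probability tending to $1$:

- Every $I$ and every $J$ contains at least $nh/2$ sample points.
- At these points, $\hat f\le0.87$ in $I$ and $\hat f\ge0.93$ in $J$.

Each product $I\times J$ then contains at least $n^2h^2/4$ sample pairs, each with kernel value at least $K_1(3)/h$. It therefore contributes at least a fixed positive multiple of $h$ to (7). Now apply (8). ∎

**Consequences**

For $\gamma=1$ take a single interval, and for $0<\gamma<1$ take $w_k\propto k^{-1/(1-\gamma)}$. In both cases $hN_h$ and the sum in (9) are $\Theta(h^\gamma)$ as $h\to0$. So (A′) and (B′) hold, and the remainder in (3) cannot be replaced by $o(h^\gamma)$.

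Next take $w_k\propto1/(k\log^2(k+1))$. Then $hN_h=\Theta(1/\log^2n)$, which decays more slowly than every power of $h$. The densities are constant on the bounded set $\mathcal X$, yet the bound with remainder $\mathcal O(h^\gamma)$ fails for every $\gamma>0$. Smoothness within $\mathcal X$ alone is therefore insufficient.

## 4. CONCLUSION

Under (A′) and (B′), the bound of [1] follows by comparing each of its two sides with the Bayes error. One Chernoff bound controls all the randomness, and the density estimate in the similarity only has to be bounded from above at the sample points. The argument keeps the original leading constant, rate and tightness, with weaker assumptions and a smaller failure probability.
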